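\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate]{label=\textup{(\alph*)},itemsep=1pt}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand\R{\mathbb{R}}
\newcommand\cA{\mathcal{A}}
\newcommand\cB{\mathcal{B}}
\newcommand\cH{\mathcal{H}}
\newcommand\cK{\mathcal{K}}
\newcommand\cL{\mathcal{L}}
\newcommand\tto{\rightrightarrows}
\newcommand\norm[1]{\Vert#1\Vert}
\newcommand\ip[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}

\title{On a short route from noncritical Lagrange multipliers\\ to error bounds}
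\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Benko and Mehlitz recently showed that, for an abstract parametrized family of
primal-dual pairs, a primal-dual error bound holds precisely when the reference
multiplier is noncritical and the multiplier mapping is both calm and weakly
inner calm in the fuzzy sense. We give a shorter proof, based on two nested sets
of directions. Noncriticality says that the smaller set is empty, weak inner
calmness that the two sets coincide, and the primal part of the error bound that
the larger set is empty. We then reprove, at full strength, both resulting
characterizations in composite optimization. For outer functions with a
polyhedral subdifferential mapping, the two sets coincide because linear images
of polyhedral cones are closed. For nondegenerate $C^2$-decomposable outer
functions, an explicit change of coordinates and a projection estimate replace
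the reduced multipliers and the generalized second-order calculus used before.

\medskip\noindent
\textbf{MSC (2020)}\quad 49J52 $\cdot$ 49J53 $\cdot$ 90C30
\end{abstract}

\section{Introduction}\label{sec:intro}

When a stationary point $\bar x$ of an optimization problem has a whole set
$\overline Y$ of Lagrange multipliers, the local analysis of Newton-type methods
usually rests on an error bound. Near a reference pair $(\bar x,\bar y)$, each
primal-dual solution of a perturbed problem should have a distance to
$\{\bar x\}\times\overline Y$ which is at most proportional to the perturbation.
In nonlinear programming, this is the case exactly if $\bar y$ is noncritical, a
notion which goes back to \cite{Izmailov2005}, see
\cite{IzmailovKurennoySolodov2013,IzmailovSolodov2014}. For nonpolyhedral
problems, noncriticality alone is not enough, see \cite{MordukhovichSarabi2019}.

The main theorem of Benko and Mehlitz \cite[Section~3.2]{BenkoMehlitz2026}
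determines what has to be added. It concerns an abstract mapping $M$ from
parameters to primal-dual pairs, and it states that the error bound is
equivalent to noncriticality together with two properties of the multiplier
mapping, calmness and weak inner calmness in the fuzzy sense. The first part of
this paper contains a short proof of that theorem, see
Theorem~\ref{thm:main}. We consider the set $\cA$ of nonzero directions in which
the primal variable can move under negligible perturbations while the
multipliers converge to $\bar y$, and the subset $\cB$ of those for which the
multipliers can converge as fast as the primal variable. The core of the theorem
is then the fact that $\cA=\emptyset$ if and only if $\cB=\emptyset$ and
$\cA=\cB$.

Most of the technical work in \cite{BenkoMehlitz2026} goes into applying the
theorem to the composite problem
\begin{equation}\label{eq:CP}\tag{CP}
	\min_{x\in\R^n}\quad f_0(x)+g(F(x)),
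\end{equation}
where $f_0$ and $F$ are smooth, and where either the subdifferential mapping
$\partial g$ is polyhedral or $g$ is $C^2$-decomposable in the sense of
\cite{Shapiro2003}. The second part of the paper reproves both applications, see
Theorems~\ref{thm:polyhedral} and~\ref{thm:decomposable}, and here the savings
are larger. In the polyhedral case, the original proof constructs corrected
sequences of multipliers and parameters by means of Hoffman's lemma. We pass to
the limit in a closed cone instead. In the decomposable case, the original proof
establishes existence, uniqueness, and convergence of reduced multipliers, and it
imports from \cite{HangSarabi2023} a formula for the graphical derivative of
$\partial g$ which rests on twice epi-differentiability. We need none of this.
An explicit change of coordinates turns $g$ into the sum of a smooth function
and a support function, and the one tangent vector we have to find is obtained
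from a projection. No result of \cite{BenkoMehlitz2026} is used in our proofs.

The three theorems are due to Benko and Mehlitz, and several of our tools have
predecessors as well. The normalization in the proof of Theorem~\ref{thm:main}
is the one behind the Levy--Rockafellar criterion
\cite[Theorem~4E.1]{DontchevRockafellar2014}, and \cite{BenkoMehlitz2026} uses
it, too. The splitting of the error bound into a primal estimate and calmness of
the multiplier mapping appears for conic programs in \cite{LiuPan2018}. Taking
limits in a polyhedral cone is the classical argument in nonlinear programming,
see \cite{IzmailovKurennoySolodov2013,IzmailovSolodov2014}, and
\cite{MordukhovichSarabi2018,Sarabi2022} extend the classical result to convex
piecewise linear and piecewise linear-quadratic $g$. In the decomposable case,
we keep the idea of Mordukhovich and Sarabi
\cite[Theorem~5.6]{MordukhovichSarabi2019}, also followed in
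\cite{BenkoMehlitz2026,HangSarabi2023}, of comparing a perturbed multiplier with
a nearby element of $\overline Y$ and exploiting monotonicity. Our change of
coordinates is in the spirit of the reduction approach from
\cite[Section~3.4.4]{BonnansShapiro2000}, although we have not seen it in the
form of Lemma~\ref{lem:normal_form}. The projection estimate is a special case
of a result of Zarantonello \cite{Zarantonello1971}.

Section~\ref{sec:prelim} fixes the notation and lists the standard facts we rely
on. The abstract theorem is proven in Section~\ref{sec:abstract}, and
Section~\ref{sec:composite} treats problem \eqref{eq:CP}. A brief summary is
given in Section~\ref{sec:conclusions}.

\section{Notation and preliminaries}\label{sec:prelim}

\subsection{Basic notation and standard facts}

All spaces are Euclidean. For $\Omega\subset\R^n$, we set
$\cone\Omega:=\{\alpha a\mid\alpha\geq0,\,a\in\Omega\}$ and
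$\Omega^\circ:=\{s\mid\forall a\in\Omega\colon\ip{s}{a}\leq0\}$, and
$\sigma_\Omega(s):=\sup_{a\in\Omega}\ip{a}{s}$ is the support function of
$\Omega$. The tangent cone $T_\Omega(\bar a)$ at $\bar a\in\Omega$ consists of
all limits of quotients $(a_k-\bar a)/t_k$ with $a_k\in\Omega$ and
$t_k\downarrow0$. A finite union of convex polyhedra is called polyhedral, and so
is a set-valued mapping with such a graph. The symbol $\partial$ stands for the
limiting subdifferential, and $\inf\emptyset:=\infty$.

The following facts are needed in Section~\ref{sec:composite} only.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F:strict}
	If $\Psi$ is of class $C^1$ near $\bar a$, and if $a_k,a_k'\to\bar a$ and
	$t_k\downarrow0$ satisfy $(a_k-a_k')/t_k\to d$, then
	$(\Psi(a_k)-\Psi(a_k'))/t_k\to\Psi'(\bar a)d$ by the mean value theorem.
	In particular, a local $C^1$-diffeomorphism transforms tangent cones by its
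	Jacobian.
\item\label{F:poly}
	Tangent cones to convex polyhedra and linear images of convex polyhedra are
	convex polyhedra, see
	\cite[Theorem~6.46, Proposition~3.55]{RockafellarWets1998}. A polyhedral
	mapping is calm, in the sense recalled below, at each point of its graph, see
	\cite[Proposition~1]{Robinson1981}.
\item\label{F:support}
	A proper, lower semicontinuous (lsc), sublinear function $\theta$ is the
	support function of the nonempty, closed, convex set $\partial\theta(0)$. For
	any nonempty, closed, convex set $\Lambda$, we have
	$\lambda\in\partial\sigma_\Lambda(s)$ if and only if $\lambda\in\Lambda$ and
	$\ip{s}{\lambda'-\lambda}\leq0$ for all $\lambda'\in\Lambda$, see
	\cite[Theorem~8.24, Corollary~8.25]{RockafellarWets1998}.
\item\label{F:chain}
	If $g=h+\varphi\circ\Phi$ holds near $z$, where $h$ and $\Phi$ are of class
	$C^1$, $\varphi$ is proper and lsc, and $\Phi'(z)$ is invertible, then
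	$\partial g(z)=\nabla h(z)+\Phi'(z)^\top\partial\varphi(\Phi(z))$, see
	\cite[Exercises~8.8 and~10.7]{RockafellarWets1998}.
\end{enumerate}

\subsection{Set-valued mappings}

Let $\Upsilon\colon\R^n\tto\R^m$ and a point $(\bar a,\bar y)$ of its graph
$\gph\Upsilon$ be given. The mapping $\Upsilon$ is \emph{calm} at
$(\bar a,\bar y)$ if, for some $\kappa>0$, all $(a,y)\in\gph\Upsilon$ near
$(\bar a,\bar y)$ satisfy $\dist(y,\Upsilon(\bar a))\leq\kappa\norm{a-\bar a}$.
The \emph{graphical derivative} $D\Upsilon(\bar a,\bar y)$ is the mapping with
graph $T_{\gph\Upsilon}(\bar a,\bar y)$, and $\dom D\Upsilon(\bar a,\bar y)$ is
the set on which it has nonempty values. The next notion was introduced in
\cite[Section~2.2]{BenkoMehlitz2026}.

\begin{definition}\label{def:wic}
	The mapping $\Upsilon$ is \emph{weakly inner calm in the fuzzy sense} at
	$(\bar a,\bar y)$ in direction $e\in\R^n$ if the following holds. Provided
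	there are sequences $t_k\downarrow0$, $e_k\to e$, and $y_k\to\bar y$ with
	$y_k\in\Upsilon(\bar a+t_ke_k)$ for all $k$, such sequences can also be chosen
	with $\norm{y_k-\bar y}\leq\kappa t_k\norm{e_k}$ for some $\kappa>0$ and
	all $k$.
\end{definition}

\section{Error bounds and noncriticality for abstract mappings}\label{sec:abstract}

We fix an arbitrary mapping $M\colon\R^\ell\tto\R^n\times\R^m$ and a reference
point $(\bar p,\bar x,\bar y)\in\gph M$. Local closedness of $\gph M$, a
standing assumption in \cite{BenkoMehlitz2026}, will not be needed. The
multiplier mapping and the multiplier set are
\[
	Y(p,x):=\{y\mid(x,y)\in M(p)\},\qquad\overline Y:=Y(\bar p,\bar x),
\]
so that $\gph Y=\gph M$. All calmness-type properties refer to the reference
point.

\subsection{The properties of interest}

Let us consider the estimates
\begin{align}
	\norm{x-\bar x}&\leq\kappa\norm{p-\bar p},\label{eq:partial}\\
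	\norm{x-\bar x}+\dist(y,\overline Y)&\leq\kappa\norm{p-\bar p},\label{eq:semi}\\
	\dist(y,\overline Y)&\leq\kappa\bigl(\norm{p-\bar p}+\norm{x-\bar x}\bigr).
	\label{eq:calm}
\end{align}
We say that one of them \emph{holds locally} if, for some $\kappa>0$, it is valid
for all $(p,x,y)\in\gph M$ near the reference point. Thus, $Y$ is calm if and
only if \eqref{eq:calm} holds locally. The remaining terminology is that of
\cite[Section~3.1]{BenkoMehlitz2026}.

\begin{definition}
	The mapping $M$ is \emph{partially isolatedly calm w.r.t.\ $x$} if
	\eqref{eq:partial} holds locally, and \emph{semi-isolatedly calm w.r.t.\ $x$}
	if \eqref{eq:semi} holds locally. The multiplier $\bar y$ is
	\emph{noncritical} for $\bar x$ if there is no $d\neq0$ with
	$(0,d)\in\dom DY((\bar p,\bar x),\bar y)$.
\end{definition}

\subsection{Proving the characterization via two sets of directions}

\begin{theorem}[Benko and Mehlitz]\label{thm:main}
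	Let us label five properties as follows:
	\begin{enumerate}
	\item $\bar y$ is noncritical for $\bar x$;
	\item $M$ is partially isolatedly calm w.r.t.\ $x$;
	\item $M$ is semi-isolatedly calm w.r.t.\ $x$;
	\item[\textup{(i)}] $Y$ is weakly inner calm in the fuzzy sense in each
		direction $(0,d)$ with $d\neq0$;
	\item[\textup{(ii)}] $Y$ is calm.
	\end{enumerate}
	Then
	\[
		\textup{(a)}\land\textup{(i)}\iff\textup{(b)}
		\qquad\text{and}\qquad
		\textup{(b)}\land\textup{(ii)}\iff\textup{(c)}.
	\]
	In particular, $\textup{(c)}\Rightarrow\textup{(b)}\Rightarrow\textup{(a)}$,
	and \textup{(c)} is equivalent to
	$\textup{(a)}\land\textup{(i)}\land\textup{(ii)}$.
\end{theorem}

\begin{proof}
	Let $\cA$ be the set of all $d\in\R^n\setminus\{0\}$ for which there are
	$t_k\downarrow0$ and $(p_k,x_k,y_k)\in\gph M$ with
	\begin{equation}\label{eq:sequences}
		(p_k-\bar p)/t_k\to0,\qquad(x_k-\bar x)/t_k\to d,\qquad y_k\to\bar y,
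	\end{equation}
	and let $\cB\subset\cA$ consist of those $d$ for which this is possible with
	$(y_k-\bar y)/t_k$ bounded.
	\begin{itemize}
	\item (a) \emph{means $\cB=\emptyset$.} Bounded sequences have convergent
		subsequences, so $\cB$ is the set of all $d\neq0$ with
		$(0,d)\in\dom DY((\bar p,\bar x),\bar y)$.
	\item (i) \emph{means $\cA=\cB$.} For $e=(0,d)\neq0$, the premise of
		Definition~\ref{def:wic} is \eqref{eq:sequences}. Since
		$\norm{e_k}\to\norm{d}>0$, the estimate required there amounts, after
		dropping finitely many terms, to boundedness of $(y_k-\bar y)/t_k$.
	\item (b) \emph{means $\cA=\emptyset$.} Indeed, (b) fails if and only if some
		sequence in $\gph M$ tends to the reference point with $x_k\neq\bar x$ and
		$\norm{p_k-\bar p}/\norm{x_k-\bar x}\to0$. A tail of any sequence as in
		\eqref{eq:sequences} is of this kind. Conversely, a sequence of this kind
		has a subsequence satisfying \eqref{eq:sequences} with
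		$t_k:=\norm{x_k-\bar x}$ and a unit vector $d$.
	\end{itemize}
	As $\cB\subset\cA$, the first equivalence follows. For the second one,
	\eqref{eq:semi} implies \eqref{eq:partial} and \eqref{eq:calm}, and these two,
	with a common constant $\kappa$, imply \eqref{eq:semi} with the constant
	$\kappa(2+\kappa)$.
\end{proof}

\subsection{Discussion}

The original proof of Theorem~\ref{thm:main} is already elementary. It first
relates Definition~\ref{def:wic} to the graphical derivative in a lemma, and then
establishes $\textup{(b)}\Rightarrow\textup{(a)}$,
$\textup{(b)}\Rightarrow\textup{(i)}$, and
$\textup{(a)}\land\textup{(i)}\Rightarrow\textup{(b)}$ by three separate
sequential arguments. The proof above rests on the same compactness, and its last
sentence is the original argument for the second equivalence. What changes is
that no implication between (a), (i), and (b) has to be proven. Each property is
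translated once, and the result can be read off: the obstructions to (b) form the
set $\cA$, noncriticality excludes those in $\cB$, and condition~(i) excludes
those in $\cA\setminus\cB$.

We keep the sets $\cA$ and $\cB$ for the rest of the paper and verify
condition~(i) in the form $\cA\subset\cB$.

\section{Applications to composite optimization}\label{sec:composite}

\subsection{Setting and linearization}

In \eqref{eq:CP}, let $f_0\colon\R^n\to\R$ and $F\colon\R^n\to\R^m$ be of class
$C^2$, and let $g\colon\R^m\to\R\cup\{\infty\}$ be proper and lsc. With the
Lagrangian $\cL(x,y):=f_0(x)+\ip{y}{F(x)}$ and the parameter
$p=(v,u)\in\R^n\times\R^m$, we consider
\[
	M(v,u):=\{(x,y)\mid\nabla_x\cL(x,y)=v,\ y\in\partial g(F(x)+u)\}
\]
at $\bar p:=(0,0)$ and some $(\bar x,\bar y)\in M(0,0)$. We abbreviate
\[
	\bar z:=F(\bar x),\qquad J:=F'(\bar x),\qquad
	H:=\nabla^2_{xx}\cL(\bar x,\bar y),\qquad\Gamma:=\gph\partial g.
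\]
The restricted multiplier mapping is $Y_{\bar x}(p):=Y(p,\bar x)$, and its
calmness is understood at $(\bar p,\bar y)$. In terms of the residual
$\rho(x,y):=\norm{\nabla_x\cL(x,y)}+\dist(F(x),(\partial g)^{-1}(y))$, the error
bounds of interest demand that, for some $\kappa>0$ and all $(x,y)$ near
$(\bar x,\bar y)$,
\begin{align}
	\norm{x-\bar x}&\leq\kappa\rho(x,y),\label{eq:EB1}\\
	\norm{x-\bar x}+\dist(y,\overline Y)&\leq\kappa\rho(x,y).\label{eq:EB2}
\end{align}
We begin with two routine observations from
\cite[Section~4.1]{BenkoMehlitz2026} and include their proofs.

\begin{lemma}\label{lem:routine}
	\hfill
	\begin{enumerate}
	\item The error bounds \eqref{eq:EB1} and \eqref{eq:EB2} are equivalent to the
		partial isolated and the semi-isolated calmness of $M$ w.r.t.\ $x$,
		respectively.
	\item If $Y_{\bar x}$ is calm, then so is $Y$.
	\end{enumerate}
\end{lemma}

\begin{proof}
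	(a) As $\rho(x,y)=\inf\{\norm v+\norm u\mid(x,y)\in M(v,u)\}$, the error bounds
	are, up to the constant, \eqref{eq:partial} and \eqref{eq:semi} without the
	restriction to small $p$. This restriction is immaterial, since both estimates
	hold with $\kappa=1/\delta$ if $\norm p\geq\delta>0$ and
	$\norm{x-\bar x}+\norm{y-\bar y}\leq1$.

	(b) Each $y\in Y(v,u,x)$ belongs to $Y_{\bar x}(p')$ for
	$p':=(\nabla_x\cL(\bar x,y),\,u+F(x)-\bar z)$. Near the reference point, we have
	$\norm{p'-(v,u)}\leq c\norm{x-\bar x}$ for some constant $c$. Hence,
	$\dist(y,\overline Y)\leq\kappa\norm{p'}$ yields \eqref{eq:calm} with a larger
	constant.
\end{proof}

Next, we describe $\cB$ and $\cA$ in terms of $\Gamma$. Part~(a) also shows that
noncriticality has its usual meaning for \eqref{eq:CP}.

\begin{lemma}\label{lem:linearization}
	\hfill
	\begin{enumerate}
	\item A vector $d\neq0$ belongs to $\cB$ if and only if there is $w\in\R^m$ with
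		\begin{equation}\label{eq:B}
			(Jd,w)\in T_\Gamma(\bar z,\bar y),\qquad J^\top w=-Hd.
		\end{equation}
	\item Let $d\in\cA$, take sequences as in \eqref{eq:sequences} with
		$p_k=(v_k,u_k)$, and set $z_k:=F(x_k)+u_k$. Then
		\begin{equation}\label{eq:A}
			(z_k,y_k)\in\Gamma,\qquad(z_k-\bar z)/t_k\to Jd,\qquad
			J^\top(y_k-\bar y)/t_k\to-Hd.
		\end{equation}
	\end{enumerate}
\end{lemma}

\begin{proof}
	(a) The $C^1$-diffeomorphism
	$(v,u,x,y)\mapsto(v-\nabla_x\cL(x,y),\,x,\,F(x)+u,\,y)$ maps $\gph M$ onto
	$\{0\}\times\R^n\times\Gamma$. Its Jacobian at the reference point sends
	$(0,0,d,w)$ to $(-Hd-J^\top w,\,d,\,Jd,\,w)$, so \ref{F:strict} gives the claim.

	(b) The first two relations are clear. Due to $\nabla_x\cL(\bar x,\bar y)=0$,
	$F'(x_k)-J=O(t_k)$, and $y_k\to\bar y$, the third one follows from
	\[
		o(t_k)=v_k=\nabla_x\cL(x_k,\bar y)+F'(x_k)^\top(y_k-\bar y)
		=t_kHd+J^\top(y_k-\bar y)+o(t_k).\qedhere
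	\]
\end{proof}

Verifying condition~(i) therefore means getting from \eqref{eq:A} to
\eqref{eq:B}.

\subsection{Polyhedral subdifferential mappings}

\begin{proposition}\label{prop:polyhedral}
	If $\Gamma$ is polyhedral, then conditions \textup{(i)} and \textup{(ii)} of
	Theorem~\ref{thm:main} hold.
\end{proposition}

\begin{proof}
	Let $d\in\cA$. Along a subsequence, the points $(z_k,y_k)$ from \eqref{eq:A}
	lie in a single convex polyhedron $P\subset\Gamma$, and so does their limit
	$(\bar z,\bar y)$. By convexity, $(z_k-\bar z,y_k-\bar y)/t_k$ belongs to
	$T_P(\bar z,\bar y)$. The image of this cone under
	$(q,w)\mapsto(q,J^\top w)$ is closed by \ref{F:poly}, so it contains
	$(Jd,-Hd)$. This gives \eqref{eq:B}, i.e., $d\in\cB$, and (i) follows.

	Since $\nabla_x\cL(\bar x,\cdot)$ is affine, $Y_{\bar x}$ is a polyhedral
	mapping. Thus, (ii) follows from \ref{F:poly} and Lemma~\ref{lem:routine}(b).
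\end{proof}

With $Jd+d^u$ and $d^v-Hd$ in place of $Jd$ and $-Hd$, the same argument yields
weak inner calmness in the fuzzy sense in every direction $(d^v,d^u,d)\neq0$, as
stated in \cite[Section~4.2]{BenkoMehlitz2026}. Combining
Proposition~\ref{prop:polyhedral} with Theorem~\ref{thm:main} and
Lemma~\ref{lem:routine}(a), we obtain the characterization from that section.

\begin{theorem}[Benko and Mehlitz]\label{thm:polyhedral}
	If $\gph\partial g$ is polyhedral, then noncriticality of $\bar y$ for
	$\bar x$, the error bound \eqref{eq:EB1}, and the error bound \eqref{eq:EB2}
	are equivalent.
\end{theorem}

\subsection{Decomposable functions}

As in \cite[Section~4.3.1]{BenkoMehlitz2026}, we now assume that $g$ is
$C^2$-decomposable at $\bar z$ and that the decomposition is nondegenerate. The
first assumption means that
\[
	g(z)=g(\bar z)+\theta(\Xi(z))\qquad\text{for all $z$ near $\bar z$},
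\]
where $\theta\colon\R^r\to\R\cup\{\infty\}$ is proper, lsc, and sublinear, and
$\Xi\colon\R^m\to\R^r$ is of class $C^2$ with $\Xi(\bar z)=0$. Set
$C:=\partial\theta(0)$ and $E:=\Xi'(\bar z)$, and let $\cH$ be the subspace
parallel to the affine hull of $C$. Nondegeneracy means
\begin{equation}\label{eq:nondegeneracy}
	\cH\cap\ker E^\top=\{0\}.
\end{equation}
Hence, $E^\top$ is injective on the affine hull of $C$, and the convex set
\[
	\Lambda:=E^\top C-\bar y
\]
is closed. Our first step is to replace $\Xi$ by a change of coordinates.

\begin{lemma}\label{lem:normal_form}
	There are $C^2$-mappings $h\colon\R^m\to\R$ and $\Phi\colon\R^m\to\R^m$ with
	$\nabla h(\bar z)=\bar y$, $\Phi(\bar z)=0$, and $\Phi'(\bar z)=I$ such that
	$g=h+\sigma_\Lambda\circ\Phi$ holds near $\bar z$.
\end{lemma}

\begin{proof}
	By \eqref{eq:nondegeneracy}, some $R\in\R^{m\times r}$ satisfies
	$R^\top E^\top\nu=\nu$ for all $\nu\in\cH$. We set
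	\[
		\Phi(z):=z-\bar z+R\bigl(\Xi(z)-E(z-\bar z)\bigr).
	\]
	Then $\Phi(\bar z)=0$, $\Phi'(\bar z)=I$, and
	$\ip{E^\top\nu}{\Phi(z)}=\ip{\nu}{\Xi(z)}$ for all $\nu\in\cH$. Consequently,
	\[
		h(z):=g(\bar z)+\ip{\mu}{\Xi(z)}-\ip{E^\top\mu-\bar y}{\Phi(z)}
	\]
	does not depend on the choice of $\mu\in C$, and $\nabla h(\bar z)=\bar y$.
	Move the last term to the left and take the supremum over $\mu\in C$. As
	$\theta=\sigma_C$ by \ref{F:support}, the claim follows.
\end{proof}

By \ref{F:chain}, we have
$\partial g(z)=\nabla h(z)+\Phi'(z)^\top\partial\sigma_\Lambda(\Phi(z))$ for $z$
near $\bar z$. In particular, $\Lambda=\partial g(\bar z)-\bar y$ contains the
origin. Moreover, for $(z,y)$ near $(\bar z,\bar y)$,
\begin{equation}\label{eq:Psi}
	(z,y)\in\Gamma\quad\iff\quad
	\Psi(z,y):=\bigl(\Phi(z),\,\Phi'(z)^{-\top}(y-\nabla h(z))\bigr)
	\in\gph\partial\sigma_\Lambda.
\end{equation}
With $Q:=\nabla^2h(\bar z)$, and since $y-\nabla h(z)$ vanishes at
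$(\bar z,\bar y)$, we find
\begin{equation}\label{eq:Psi_properties}
	\Psi(\bar z,y)=(0,\,y-\bar y),\qquad
	\Psi'(\bar z,\bar y)(q,w)=(q,\,w-Qq).
\end{equation}
Thus, $\Psi$ is a local $C^1$-diffeomorphism, and it suffices to construct
tangents to $\gph\partial\sigma_\Lambda$. We set $T:=\cl\cone\Lambda$. The next
lemma is an instance of the directional differentiability of the projection onto
a convex set at points of that set, see \cite{Zarantonello1971}. We prove it
directly.

\begin{lemma}\label{lem:tangent}
	If $q\in\Lambda^\circ$ and $\eta\in T$ satisfy $\ip{q}{\eta}\geq0$, then
	$(q,\eta)\in T_{\gph\partial\sigma_\Lambda}(0,0)$.
\end{lemma}

\begin{proof}
	For $t>0$, let $\eta_t$ be the projection of $q+\eta$ onto $t^{-1}\Lambda$, and
	set $q_t:=q+\eta-\eta_t$. The variational inequality of the projection and
	\ref{F:support} give $t(q_t,\eta_t)\in\gph\partial\sigma_\Lambda$. Due to
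	$\ip{q}{\eta-\eta_t}\geq0$, we have
	\[
		\norm q^2+\norm{\eta-\eta_t}^2\leq\norm{q_t}^2
		\leq\bigl(\norm q+\dist(\eta,t^{-1}\Lambda)\bigr)^2.
	\]
	As $t\downarrow0$, the sets $t^{-1}\Lambda$ increase to $\cone\Lambda$, so the
	distance on the right tends to zero. Hence, $(q_t,\eta_t)\to(q,\eta)$.
\end{proof}

The characterization holds under two assumptions which originate in
\cite{MordukhovichSarabi2019}:
\begin{enumerate}
\item[($\alpha$)] $Y_{\bar x}$ is calm;
\item[($\beta$)] the cone $S:=T-(T\cap\ker J^\top)$ is closed.
\end{enumerate}
In \cite{BenkoMehlitz2026}, the second one is stated as closedness of
$\cK^\circ-(\cK^\circ\cap\ker(EJ)^\top)$, where $\bar\mu$ is the unique element of
$C$ with $E^\top\bar\mu=\bar y$ and
$\cK:=\{s\mid\ip{\bar\mu}{s}=\theta(s)\}=(C-\bar\mu)^\circ$. This is the same
condition. Indeed, $E^\top$ is a linear isomorphism from $\cH$ onto a subspace of
$\R^m$. It maps $\cK^\circ=\cl\cone(C-\bar\mu)\subset\cH$ onto $T$ and, therefore,
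the set in question onto $S$.

\begin{theorem}[Benko and Mehlitz]\label{thm:decomposable}
	Let $g$ be $C^2$-decomposable at $\bar z$, and let \eqref{eq:nondegeneracy},
	$(\alpha)$, and $(\beta)$ hold. Then noncriticality of $\bar y$ for $\bar x$,
	the error bound \eqref{eq:EB1}, and the error bound \eqref{eq:EB2} are
	equivalent.
\end{theorem}

\begin{proof}
	By $(\alpha)$ and Lemma~\ref{lem:routine}(b), $Y$ is calm. In view of
	Theorem~\ref{thm:main} and Lemma~\ref{lem:routine}(a), it remains to show
	$\cA\subset\cB$. Let $d\in\cA$, take the sequences from
	Lemma~\ref{lem:linearization}(b), and set $q:=Jd$.

	By \eqref{eq:calm}, there are $y_k'\in\overline Y$ with $y_k-y_k'=O(t_k)$, and
	we may assume $(y_k-y_k')/t_k\to w$ for some $w\in\R^m$. The definition of
	$\overline Y$ gives $\lambda_k':=y_k'-\bar y\in\Lambda\cap\ker J^\top$, so
	\eqref{eq:A} yields $J^\top w=-Hd$. For large $k$, set
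	$(s_k,\lambda_k):=\Psi(z_k,y_k)$, and note that $\lambda_k\to0$. By
	\ref{F:strict} and \eqref{eq:Psi_properties},
	\[
		\frac{(s_k,\,\lambda_k-\lambda_k')}{t_k}
		=\frac{\Psi(z_k,y_k)-\Psi(\bar z,y_k')}{t_k}
		\to(q,\xi),\qquad\text{where }\xi:=w-Qq.
	\]
	According to \eqref{eq:Psi} and \ref{F:support}, we have $\lambda_k\in\Lambda$
	and $\ip{s_k}{\lambda-\lambda_k}\leq0$ for all $\lambda\in\Lambda$. Dividing by
	$t_k$ for fixed $\lambda$, we obtain $q\in\Lambda^\circ$ in the limit. Choosing
	$\lambda:=\lambda_k'$ and dividing by $t_k^2$, we obtain $\ip{q}{\xi}\geq0$.

	The quotients $(\lambda_k-\lambda_k')/t_k$ lie in $S$, so $\xi\in S$ by
	$(\beta)$. Hence, there is $\zeta\in\ker J^\top$ with $\xi+\zeta\in T$. As
	$\ip{q}{\zeta}=\ip{d}{J^\top\zeta}=0$, Lemma~\ref{lem:tangent} shows that
	\[
		\Psi'(\bar z,\bar y)(q,\,w+\zeta)=(q,\,\xi+\zeta)
		\in T_{\gph\partial\sigma_\Lambda}(0,0).
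	\]
	By \eqref{eq:Psi} and \ref{F:strict}, this means
	$(Jd,w+\zeta)\in T_\Gamma(\bar z,\bar y)$. Since $J^\top(w+\zeta)=-Hd$, the
	vector $w+\zeta$ solves \eqref{eq:B}, and $d\in\cB$ follows.
\end{proof}

The indicator function of a $C^2$-cone reducible set is the special case where
$\theta$ is the indicator function of a closed, convex cone and $E$ is
surjective, so that \eqref{eq:nondegeneracy} is automatic. Thus,
Theorem~\ref{thm:decomposable} includes the characterization for such constraints
in \cite[Section~4.3.2]{BenkoMehlitz2026}, which goes back to
\cite[Theorem~5.6]{MordukhovichSarabi2019}.

\section{Conclusions}\label{sec:conclusions}

We have reduced the characterization of primal-dual error bounds by Benko and
Mehlitz to the comparison of two nested sets of directions. In composite
optimization, these sets coincide as soon as the approximate relations
\eqref{eq:A} yield an exact solution of \eqref{eq:B}. For polyhedral
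subdifferential mappings, this is a matter of taking a limit in a closed cone.
For nondegenerate $C^2$-decomposable functions, under the usual calmness and
closedness assumptions, a change of coordinates leads to a support function, for
which one projection estimate suffices. Since Lemma~\ref{lem:normal_form} does
not involve $f_0$ or $F$, it may also shorten other second-order arguments for
this class of functions.

\begin{thebibliography}{99}

\bibitem{BenkoMehlitz2026}
M.~Benko and P.~Mehlitz,
On error bounds and noncritical Lagrange multipliers,
arXiv preprint, October 2026.

\bibitem{BonnansShapiro2000}
J.~F.~Bonnans and A.~Shapiro,
\emph{Perturbation Analysis of Optimization Problems},
Springer, New York, 2000.

\bibitem{DontchevRockafellar2014}
A.~L.~Dontchev and R.~T.~Rockafellar,
\emph{Implicit Functions and Solution Mappings},
2nd edition, Springer, New York, 2014.

\bibitem{HangSarabi2023}
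N.~T.~V.~Hang and M.~E.~Sarabi,
Convergence of augmented Lagrangian methods for composite optimization problems,
arXiv:2307.15627, 2023.

\bibitem{Izmailov2005}
A.~F.~Izmailov,
On the analytical and numerical stability of critical Lagrange multipliers,
\emph{Comput.\ Math.\ Math.\ Phys.} 45 (2005), 930--946.

\bibitem{IzmailovKurennoySolodov2013}
A.~F.~Izmailov, A.~S.~Kurennoy, and M.~V.~Solodov,
A note on upper Lipschitz stability, error bounds, and critical multipliers for
Lipschitz-continuous KKT systems,
\emph{Math.\ Program.} 142 (2013), 591--604.

\bibitem{IzmailovSolodov2014}
A.~F.~Izmailov and M.~V.~Solodov,
\emph{Newton-Type Methods for Optimization and Variational Problems},
Springer, Cham, 2014.

\bibitem{LiuPan2018}
Y.~Liu and S.~Pan,
Strong calmness of perturbed KKT system for a class of conic programming with
degenerate solutions,
arXiv:1802.01277, 2018.

\bibitem{MordukhovichSarabi2018}
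B.~S.~Mordukhovich and M.~E.~Sarabi,
Critical multipliers in variational systems via second-order generalized
differentiation,
\emph{Math.\ Program.} 169 (2018), 605--648.

\bibitem{MordukhovichSarabi2019}
B.~S.~Mordukhovich and M.~E.~Sarabi,
Criticality of Lagrange multipliers in variational systems,
\emph{SIAM J.\ Optim.} 29 (2019), 1524--1557.

\bibitem{Robinson1981}
S.~M.~Robinson,
Some continuity properties of polyhedral multifunctions,
\emph{Math.\ Program.\ Stud.} 14 (1981), 206--214.

\bibitem{RockafellarWets1998}
R.~T.~Rockafellar and R.~J.-B.~Wets,
\emph{Variational Analysis},
Springer, Berlin, 1998.

\bibitem{Sarabi2022}
M.~E.~Sarabi,
Primal superlinear convergence of SQP methods in piecewise linear-quadratic
composite optimization,
\emph{Set-Valued Var.\ Anal.} 30 (2022), 1--37.

\bibitem{Shapiro2003}
A.~Shapiro,
On a class of nonsmooth composite functions,
\emph{Math.\ Oper.\ Res.} 28 (2003), 677--692.

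\bibitem{Zarantonello1971}
E.~H.~Zarantonello,
Projections on convex sets in Hilbert space and spectral theory,
in \emph{Contributions to Nonlinear Functional Analysis},
Academic Press, New York, 1971, 237--424.

\end{thebibliography}

\end{document}
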